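\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{defi}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\title{\bf Autonomous Classification Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study classifications that leave no category empty when each of $m$ individuals is in charge of one object and only some of them take part.
A deterministic rule is \emph{autonomous} if individuals may communicate, but each must classify her object without waiting for anyone.
Suppose that exactly $n$ individuals take part and $m\geq 2n-1$.
We show that no autonomous rule can guarantee nine categories, however large $n$ is.
For almost all $n$, three categories can be guaranteed and five cannot, and for almost all even $n$ the maximum is exactly three.
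If instead up to $d$ individuals may be absent, then $p$ categories can be guaranteed, while everyone who hears from at most $h$ individuals is decisive over her object, if and only if $m\geq p(d+1)+h$.
\end{abstract}

\section{Introduction}
Many classifications are made by agents who never meet.
Think of robots that come online at different times and must each label their own task as having high, medium or low priority, with every level being used.
Or think of a handbook for which many authors are invited, only some contribute, and each contributor picks a chapter, with no chapter left empty.
The agents can read what others have posted.
But they cannot wait for a particular colleague, since someone who is late looks the same as someone who will never come.

The aggregation of classifications with no empty category was formalised by \citet{mm}.
In the spirit of \citet{sen}, \citet{fio} asks whether two experts can each be decisive over an object.
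He finds that this contradicts Unanimity, and that it is compatible with Independence exactly when the $m$ objects outnumber the $p$ categories by at least two.
His independent rule freezes an object in each category in advance.
\citet{fil} proves that, unless $m=p=2$, every independent rule either does so or is a dictatorship up to a permutation of the categories.

Fioravanti names decentralised decision-making as an application of his results.
In that application, however, Independence is hard to defend, because nothing stops an agent from learning about other objects.
What she cannot do is wait.
We therefore replace Independence with a requirement that we call Autonomy, and ask how many categories can be filled when every object is classified by its own expert.

Our main result concerns an open society, in which the number $n$ of participants is known but they may be any $n$ out of $m\geq 2n-1$ individuals.
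Freezing objects then fails even for two categories.
We prove that nine categories are out of reach for every $n$.
On the other hand, three categories can be filled for almost all $n$, and three is the exact maximum for almost all even $n$.\footnote{`Almost all' means all outside a set of natural density zero.}
We then bound the number of categories for arbitrary $m$, and return to the axioms of \citet{fio}.
Unanimity is incompatible with filling the categories autonomously.
Expertise can be offered to whoever acts first, and we find exactly how many objects this takes.

In distributed computing, Autonomy is called wait-freedom, and the open society problem is the $p$-slot task \citep{irr,cirr}.
For $p=2$ it is known as weak symmetry breaking, which \citet{cr10,cr12} show to be solvable if and only if $n$ is not a prime power.
Theirs is the closest earlier result.
We know of no earlier wait-free solution with three categories, and of no bound on $p$ that is independent of $n$.
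We borrow the signed count of schedules from \citet{ap} and \citet{koz}, and averaging from the literature on approximate agreement \citep{dolev}.
Solving an integer equation first and realising the solution geometrically afterwards is the strategy of \citet{cr12}.
A recent preprint \citep{gen} carries it out for two categories using degrees of continuous maps.
Further afield, \citet{wmp} study Arrovian aggregation with faulty processes, and \citet{alb} study a related symmetry-breaking requirement in a different model of crashes.

Section~\ref{basic} sets up the model, Section~\ref{results} states and proves the results, and Section~\ref{remarks} lists what remains open.

\section{Basic Notions and Axioms}\label{basic}
Let $M=\{1,\ldots,m\}$ be a set of individuals, where $i$ is in charge of the object $x_i$, and let $P$ be a set of $p$ categories, with $m\geq p\geq 2$.
Each individual has an opinion $c_i\in\C$, where $\C$ is the set of surjective mappings from $\{x_1,\ldots,x_m\}$ to $P$.
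Only a set $S\subseteq M$ of \emph{participants} shows up, and only their objects are classified.
An outcome is therefore a \emph{word} $w\in P^S$.

Participants communicate during $R$ rounds.
In each round, each of them posts all she knows on that round's board and reads what is already there.
Formally, a \emph{schedule} for $S$ is a sequence $(\preceq_1,\ldots,\preceq_R)$ of weak orders on $S$, and the \emph{views} of $i\in S$ are
\[
V_i^0=(i,c_i),\qquad V_i^r=\bigl(i,\{V_j^{r-1}\mid j\preceq_r i\}\bigr).
\]
Individual $i$ has \emph{heard from} those who occur in $V_i^R$, herself included.

\begin{defi}[Autonomy]
An \emph{autonomous rule} consists of a number $R$ and a mapping $\alpha$ from views to categories.
It classifies the object of each participant $i$ into $\alpha(V_i^R)$.
\end{defi}
The rule may use any number of rounds, and may treat different individuals differently.\footnote{This is the iterated immediate snapshot model. It solves the same finite tasks as deterministic wait-free protocols with shared read/write memory \citep{bg,hs}.}
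If further individuals are added to a schedule, after all of $S$ in every round, then the views and decisions of the members of $S$ do not change.
We say that these individuals \emph{come late}.

There are two ways of asking that no category be empty, depending on what is known about attendance.
All axioms are required for all opinions and all schedules.
\begin{defi}[Surjectivity]
A rule is \emph{surjective at $n$} if its outcome uses every category whenever $|S|=n$.
For $0\leq d<m$, it is \emph{$d$-surjective} if it is surjective at every $n\geq m-d$.
\end{defi}
Opinions are irrelevant to this axiom.
For $1\leq n\leq m$, let $\kappa(m,n)$ be the largest $p\geq1$ for which some autonomous rule that ignores opinions is surjective at $n$, and let $\kappa(m,0)=0$.
Smaller values of $p$ are then attainable by merging categories.
The remaining axioms adapt those of \citet{fio}.
\begin{defi}[Unanimity]
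A rule is \emph{unanimous} if it classifies $x_i$ into $t$ whenever $S=M$ and $c_j(x_i)=t$ for all $j$.
\end{defi}
\begin{defi}[$h$-Expertise]
For $h\geq0$, a rule is \emph{$h$-expert} if it classifies $x_i$ into $c_i(x_i)$ whenever $i$ has heard from at most $h$ individuals.
\end{defi}
Thus any $h$ individuals who act before all the others are decisive over their objects.
Throughout, we count $1$ as a prime power.

\section{Results}\label{results}
We begin with the open society.
\begin{teo}\label{main}
Let $m\geq 2n-1$.
\begin{enumerate}
\item[(i)] For every $n$ we have $\kappa(m,n)\leq 8$, and $\kappa(m,n)\leq7$ if $n$ is odd.
\item[(ii)] If $n$ is a sum of two prime powers, then $\kappa(m,n)\leq3$. If $n-1$ is such a sum, then $\kappa(m,n)\leq 4$.
\item[(iii)] For all $n$ outside a set of density zero, which does not depend on $m$, we have $3\leq\kappa(m,n)\leq4$, and $\kappa(m,n)=3$ if $n$ is even.
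\end{enumerate}
\end{teo}
The impossibilities come from a signed count of outcomes.
A \emph{weighting} is a family of functions $\mu_S:P^S\to\Z$, one for each $S\subseteq M$ up to some size, such that $\mu_\emptyset=1$ and $\mu_{S\setminus\{i\}}$ is the marginal of $\mu_S$ for all $i\in S$.
It behaves like a probability distribution, except that its values are integers of either sign.
\begin{lem}\label{weight}
For every autonomous rule and fixed opinions, there is a weighting on all subsets of $M$ such that $\mu_S(w)\neq0$ only if $w$ is the outcome of a schedule for $S$.
\end{lem}
\begin{proof}
Give a weak order on $S$ with $b$ indifference classes the sign $(-1)^{|S|-b}$, and give a schedule the product of the signs of its rounds.
Let $\mu_S(w)$ be the sum of the signs of the schedules with outcome $w$.

Fix $i\in S$, and call her \emph{last} in a round if she alone forms its final class.
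If she is not always last, take the latest round in which she is not.
If she shares her class in that round, move her to a class of her own just before it.
Otherwise, merge her into the next class.
This is a sign-reversing involution.
It preserves everybody else's views, because they see the same people in that round and do not see $i$ afterwards.
So these schedules cancel in the marginal.
Deleting $i$ from the remaining schedules gives each schedule for $S\setminus\{i\}$ once, with the same sign and the same views.
\end{proof}

\begin{lem}\label{block}
Let $q$ be a prime power, $r\geq1$ and $m\geq(r+1)q-1$, and split the categories into $r+1$ groups.
Every autonomous rule has an outcome with $rq$ participants that avoids one of the groups.
\end{lem}
\begin{proof}
Suppose not.
Let $q$ be a power of the prime $\ell$.
In a large enough field of characteristic $\ell$, attach distinct elements $z_0,\ldots,z_r$ to the groups, and let $z(t)$ be the element attached to the group of $t$.
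Take $T\subseteq M$ with $|T|=(r+1)q-1$ and $\mu$ from Lemma~\ref{weight}, and put
\[
Q(Z)=\sum_{w\in P^T}\mu_T(w)\sum_{S\subseteq T,\ |S|=rq}\ \prod_{i\in S}\bigl(Z-z(w_i)\bigr).
\]
Passing to the marginal on each $S$ shows that $Q$ vanishes at $z_0,\ldots,z_r$.
The coefficient of $Z^{rq-j}$ has the factor $\binom{(r+1)q-1-j}{q-1}$, which counts the sets $S$ containing $j$ given individuals.
By Lucas's theorem, this factor is $1$ modulo $\ell$ if $q$ divides $j$, and $0$ otherwise.
Hence $Q$ is a monic polynomial of degree $r$ in $Z^q$.
This is impossible, since $z_0^q,\ldots,z_r^q$ are distinct.
\end{proof}

\begin{lem}\label{rec}
Fix $d\geq0$ and write $u(n)=\kappa(n+d,n)+1$, so that $u(0)=1$.
Then $u(n)\leq u(n-1)+1$.
Moreover, if $q$ is a prime power, $1\leq rq\leq n$ and $(r+1)q\leq n+d+1$, then
\[
u(n)\leq(r+1)\,u(n-rq).
\]
\end{lem}
\begin{proof}
Fix a set $S_0$ and a schedule for it, and let all other participants come late.
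Their views are determined by the views they would have had without $S_0$.
So they follow an autonomous rule on $M\setminus S_0$, which must fill every category that $S_0$ left empty.
Taking $|S_0|=1$ gives the first inequality.
For the second, suppose that $(r+1)u(n-rq)$ categories can be filled, split them into $r+1$ equal groups, and take $S_0$ and its schedule from Lemma~\ref{block}.
The other $n-rq$ participants then fill $u(n-rq)$ categories, contrary to the definition of $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i) and (ii)]
Here $d+1\geq n$, so Lemma~\ref{rec} with $r=1$ lets us subtract any prime power, at the cost of a factor $2$.
Thus $u(n)\leq2^k$ if $n$ is a sum of $k$ prime powers, and $u(n)\leq2^k+1$ if $n-1$ is.
This proves (ii).
Part (i) follows because $\kappa(m,n)\leq n$ and every odd number greater than $5$ is a sum of three primes \citep{helf}.
\end{proof}

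We now construct rules for three categories.
Call $n$ \emph{regular} if for every prime $\ell$ there is a decomposition $n=n_0+n_1+n_2+n_3$, with $n_0,n_1,n_2\geq5$ and $n_3\geq0$, such that
\begin{itemize}
\item $\ell$ does not divide $n!/(n_0!\,n_1!\,n_2!\,n_3!)$, and
\item no prime power is within distance $17$ of $n-s$, for any sum $s$ of some, possibly none, of $n_0,n_1,n_2$.
\end{itemize}
\begin{lem}\label{dens}
Almost all $n$ are regular.
\end{lem}
\begin{proof}
Write $n$ as a sum of powers of $\ell$, repeating each power as often as its digit in base $\ell$ indicates.
Form $n_0,n_1,n_2$ from the $15$ smallest terms, five each.
There are no carries, so the first condition holds by Kummer's theorem.
Let $B$ be the set of integers within $17$ of a prime power, of which $O(x/\log x)$ are at most $x$.
We count the $n$ with $15\leq n\leq x$ for which, for some $\ell$, there are fewer than $15$ terms or some $n-s$ lies in $B$.

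Fix a large integer $y$.
There is a $y'$ such that, outside a set of density at most $1/y$, the $15$ terms exist and have sum at most $y'$ for all $\ell\leq y$.
The $n$ within distance $y'$ of $B$ have density zero.

For $\ell>y$, let $a_0$ and $a_1$ be the digits of $1$ and $\ell$ in $n$.
Both are below $15$, for some such $\ell$, for at most $\sum_{y<\ell\leq x}225(x/\ell^2+1)\leq225x/y+o(x)$ values of $n$.
Otherwise the $15$ terms exist and $s=a\ell+b$ with $0\leq a,b\leq15$.
Suppose that $\beta=n-s\in B$.
The case $a=0$ accounts for $o(x)$ values of $n$.
If $a\geq1$, then $a_0<15$ and $\ell$ divides $\beta+b-a_0$.
If this number is zero, then $n=a\ell+a_0$, which again leaves $o(x)$ values.
If not, it has $O(\log x/\log\log x)$ prime factors.
Since $\beta,a,b,\ell$ determine $n$, this leaves $O(x/\log\log x)$ values.
So the exceptions have upper density at most $226/y$, for every large $y$.
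\end{proof}

For the next three lemmas, let $n$ be regular, $m\geq n$ and $P=\Z/3$.
We first find a weighting that a rule could have, then a continuous map that realises it, and finally the rule.

A \emph{face} is a subset of $M$ with at most $n$ elements, and a \emph{top face} has exactly $n$.
For an integer function $g$ on the sets of size at most $k$, consider the conditions
\[
\text{(V)}\quad g(S)=0,\qquad\qquad\text{(A)}\quad\sum_{S'\subseteq S}(-1)^{|S'|}g(S')=0,
\]
each required for all $S$ with $|S|=k$.
A \emph{plan} is a function on faces that satisfies both with $k=n$.
A function is \emph{rooted at} $T$ if it vanishes on the sets that do not contain $T$.
Given a weighting $\mu$, let $\mu^{t,U}(S)$ be the weight of the word that equals $t$ on $U$ and $t+1$ on $S\setminus U$, and let it be $0$ if $U\not\subseteq S$.
Informally, a plan will tell the others how to share the two remaining categories when the members of $U$ have all taken $t$.

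\begin{lem}\label{alg}
There is a weighting $\mu$ on the faces, concentrated on the all-zero word when $|S|\leq4$, with the following property.
For each $t$ and each nonempty face $U$, the function $\mu^{t,U}$ is a finite sum of plans $\nu$, each with a root $T\supseteq U$, $|T|<n$, of one of these kinds:
\begin{enumerate}
\item[(a)] $T=U$, $\nu(U)=\pm1$, and $\nu(U\cup\{i\})=0$ for all $i\notin U$;
\item[(b)] $|T\setminus U|=1$ and $\nu(T)=\pm1$;
\item[(c)] $|T\setminus U|\geq2$.
\end{enumerate}
Plans occur only when $|U|\leq n-3$.
Those with $|T|\leq3$ are exactly the functions $\mu^{0,U}$ with $|U|\leq3$, each occurring once and being of kind (a).
\end{lem}
\begin{proof}
\emph{Step 1: an auxiliary weighting.}
Fix $t$.
By inclusion--exclusion, an integer function on $P^S$ is determined by the values of its marginals, on all $S'\subseteq S$, at the words that avoid $t$, and these values can be arbitrary integers.
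So a weighting on the proper subsets of $S$ has an extension to $S$ that vanishes on the words avoiding $t$.

We build a weighting $\lambda$ on all subsets of $M$.
For $|S|\leq4$ it is concentrated on the all-zero word.
For $|S|\geq5$ it will vanish on the \emph{special} words, namely the constant words and the words that equal some $t$ except for a single $t+1$.
To achieve this, extend $\lambda$ to $S$ in any way, and correct the value at each special word $w$, starting with the constant ones, by adding a multiple of $\bigotimes_{i\in S}(\delta_{w_i}-\delta_{w'_i})$.
Here $\delta$ denotes a unit mass.
If $t$ is the majority category of $w$, the word $w'$ takes the values $t+1$ and $t+2$, at least twice each, where $w$ equals $t$, and the value $t+2$ where $w$ equals $t+1$.
These corrections have zero marginals.
The one for a constant word affects no other constant word, and the one for a nonconstant word affects no other special word.

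\emph{Step 2: combining four teams.}
Take a decomposition of $n$ from the definition of regularity.
For $j=0,1,2$, let $\lambda_j$ agree with $\lambda$ on sets of size less than $n_j$, and extend it to sets of size $n_j$ so that it vanishes on words avoiding $j$.
Let $\lambda_3$ be $\lambda$ up to size $n_3$.
For functions $g_j$ on the sets of size at most $n_j$, put
\[
(g_0*g_1*g_2*g_3)(S)=\sum_{(A_0,\ldots,A_3)}\ \prod_{j}g_j(S\cap A_j).
\]
The sum runs over the ordered partitions, with $|A_j|=n_j$, of one top face containing $S$, and does not depend on which one.
The product satisfies (V) if some factor does, and likewise for (A).
It is rooted at the union of the roots of the factors, and is zero unless these roots are disjoint.

Using the same sum, give $w\in P^S$ the weight $\sum\prod_j(\lambda_j)_{S\cap A_j}(w|_{S\cap A_j})$.
These weights have consistent marginals and total $n!/(n_0!n_1!n_2!n_3!)$.
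By regularity, an integer combination of such families has total $1$.
Let $\mu$ be this combination.
It is concentrated on the all-zero word when $|S|\leq4$.
Moreover, $\mu^{t,U}$ is an integer combination of terms
\begin{equation}\label{term}
\lambda_0^{t,U_0}*\lambda_1^{t,U_1}*\lambda_2^{t,U_2}*\lambda_3^{t,U_3},
\end{equation}
where the $U_j$ partition $U$ and $|U_j|\leq n_j$.
Reading $t+1$ and $t+2$ in $\{0,1,2\}$, the factor with index $t+2$ satisfies (V).
The factor with index $t+1$ satisfies (A), because its alternating sum is, up to sign, the weight of a set of words that avoid $t+1$.
So each term is a plan, and so is $\mu^{t,U}$.

\emph{Step 3: choosing the roots.}
Any factor $g$ in \eqref{term} is a sum of functions rooted at sets $T$ with $g(T)\neq0$, each retaining the property (V) or (A) just used.
If its index $j$ is not $t+1$, take $g(T)$ times the indicator of the single set $T$.
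If $j=t+1$, do this only for $|T|<n_j$, and adjust the values on the supersets of $T$ of size $n_j$ so that (A) holds.
These functions add up to $g$, because (A) determines the values on sets of size $n_j$.
Consequently, \eqref{term} is a sum of plans of kind (c) whenever, for some $j$, the $j$th factor vanishes on all sets of size less than $|U_j|+2$.
(Plans rooted at top faces are zero and are dropped.)

Let $|U|\leq3$.
Then $\mu^{0,U}$ is itself of kind (a).
If $t\neq0$, a factor with $U_j\neq\emptyset$ vanishes on sets of size at most $4$, so kind (c) suffices.

Let $4\leq|U|<n$, and suppose that $n-|U|$ or $n-|U|-1$ is a prime power.
Then every term has an index $j$ with $|U_j|\geq5$ and with $j=3$ or $|U_j|\leq n_j-2$.
Otherwise we would have $s-3\leq|U|\leq s+16$ for one of the sums $s$, contrary to regularity.
Since $\lambda$ vanishes on special words, kind (c) suffices again.

Suppose finally that $4\leq|U|<n$ and neither number is a prime power.
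Let $T$ be $U$ or some $U\cup\{i\}$, and let $k=n-|T|$.
The numbers $\binom kj$ with $0<j<k$ have greatest common divisor $1$.
So there are integers $a_j$ with $a_0=1$, $a_k=0$ and $\sum_j(-1)^ja_j\binom kj=0$.
Setting $\omega_T(S)=a_{|S\setminus T|}$ for $S\supseteq T$ gives a plan rooted at $T$ with $\omega_T(T)=1$.
The plans $\omega_{U\cup\{i\}}$ are of kind (b), and after subtracting multiples of them we may assume that $\omega_U$ is of kind (a).
Subtracting multiples of all these plans from $\mu^{t,U}$ leaves a plan $\nu$ that vanishes at $U$ and at each $U\cup\{i\}$.
It is the sum of $\nu+\omega_U$ and $-\omega_U$, both of kind (a).
\end{proof}

Let $\Delta_S$ be the simplex of probability vectors supported on $S$, and let $\Gamma$ be the union of the $\Delta_S$ over all faces.
Let $Y$ consist of three rays, one per category, joined at $0$.
We identify the union $\langle t,t'\rangle$ of two rays with $\R$, taking the ray $t$ as positive.
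We regard $Y^S$ as the set of points of $Y^M$ that are $0$ outside $S$.
A point \emph{uses} $t$ if one of its coordinates lies on the open ray $t$.
For a top face $S$, let $C_S\subseteq Y^S$ consist of the points that use three categories, or use two and have a zero coordinate in $S$.
The idea is that an individual with a zero coordinate is free to supply the missing category.

Points that use only one category cannot be avoided, so we confine them to regions of a standard form.
Take faces $\emptyset\neq U\subseteq T$ with $|U|<n$, and a point $a$ in the relative interior of $\Delta_T$.
Describe $\xi\in\Gamma$ by $v=(\xi_i-a_i)_{i\notin U}$ and by the vector $y$ obtained from $(\xi_i-a_i)_{i\in U}$ by subtracting its mean.
For small $\varepsilon>0$, we call
\[
N=\{\xi\in\Gamma\mid\|y\|_\infty\leq\varepsilon,\ \|v\|_1\leq\varepsilon\}
\]
a \emph{patch}.
It meets $\Delta_S$ only if $S\supseteq T$.
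A map $f$ into $Y^M$ \emph{fits} $N$ if, for some ordering $(t,t',t'')$ of the categories, it has on $N$ the form
\[
(f_i)_{i\in U}=\varphi(y)\in\langle t,t''\rangle^U,\qquad (f_i)_{i\notin U}=G(v)\in\langle t',t''\rangle^{M\setminus U},
\]
where:
\begin{itemize}
\item $\varphi(y)=\mathbf1+(n/\varepsilon)y$, possibly with two coordinates swapped;
\item $G$ is continuous, positively homogeneous, and zero only at $v=0$;
\item on each top face $S$, the coordinates of $G$ in $S\setminus U$ are never all positive and never all negative.
\end{itemize}
Then $f$ uses $t$ throughout $N$.
It uses a second category except on the \emph{core} $\{v=0,\ \varphi\geq0\}$, a compact subset of the interior of $N$ in $\Gamma$.

\begin{lem}\label{map}
There are finitely many disjoint patches and a continuous $f:\Gamma\to Y^M$ that fits them, such that $f(\Delta_S)\subseteq Y^S$ for every face $S$, and $f(\xi)\in C_S$ whenever $S$ is a top face and $\xi\in\Delta_S$ is in no core.
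\end{lem}
\begin{proof}
We use degrees, the Hurewicz theorems and elementary obstruction theory, all as in \citet{hat}.
Every open orthant of $Y^S$ or $\R^S$ is oriented by identifying it with the positive orthant through absolute values.

\emph{Step 1: one patch for each plan.}
For each plan $\nu$ of Lemma~\ref{alg}, with its $t$, $U$ and $T$, choose a patch with ordering $(t,t+1,t+2)$.
Choose the patches disjoint, and centred at barycentres when $|T|\leq3$.
If $\nu$ is of kind (a) with $\nu(U)=-1$, so that $|U|\geq4$, swap two coordinates of $\varphi$ and use $-\nu$ in place of $\nu$ in this step.

We define $G$ over the faces $S\supseteq T$ by increasing size, with values in $\R^{S\setminus U}$ and degree $\nu(S)$ over the positive orthant.
By homogeneity, it is enough to map the set $L_S$ of admissible $v$ of norm $\varepsilon$ to the unit sphere of $\R^{S\setminus U}$.
The set $L_T$ is a sphere of dimension $|T\setminus U|-1$, empty for kind (a).
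For kinds (b) and (c) it has a map of degree $\nu(T)$.
For $S\neq T$, the set $L_S$ is a disc of the same dimension as the target, and the map is already defined on its boundary.
If this dimension is positive, there are extensions of every degree.
If it is zero, the plan is of kind (a) and $\nu(S)=0$, so we take the negative point.
When $|S|\leq3$ we can and do take $G(v)=-v$.

Taking boundaries shows that the degrees over two orthants that differ only in coordinate $i$ add up to the corresponding degree for $S\setminus\{i\}$, which is read as $0$ if $i\in T$.
By inclusion--exclusion, the degree over the negative orthant is $\pm\sum_{S'\subseteq S}(-1)^{|S'|}\nu(S')$.
For a top face, both this degree and $\nu(S)$ vanish, by (A) and (V).
So the image of $\partial L_S$ is null-homologous in the sphere with these two open orthants removed.
That space is homotopy equivalent to a sphere of dimension $n-|U|-2\geq1$, which is the dimension of $\partial L_S$.
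Hence the extension can be chosen inside it.
This defines $f$ on the patches, with values in $C_S$ off the cores.

It remains to define $f$ on $W_S$, the part of $\Delta_S$ outside the interiors of the patches, again by increasing $k=|S|$.
Up to scaling, $Y^S\setminus\{0\}$ is the join $J$ of $k$ three-point sets.
This is a $(k-2)$-connected complex whose facets are the words.
Let $B\subseteq J$ be the set of points using at least two categories.
For $k<n$ we arrange that
\begin{equation}\label{inv}
f(W_S)\subseteq B,\quad\text{and $f|_{\Delta_S}$ has degree $\mu_S(w)$ over each word $w$.}
\end{equation}
As above, the degrees of any extension automatically have consistent marginals.

\emph{Step 2: faces with $k\leq3$.}
Here we work in $\langle0,2\rangle^S=\R^S$.
For $k=1$ there is nothing to do.
For $k=2$, the set $W_S$ consists of two intervals.
At both ends of each, the individual with the larger $\xi_i$ has $f_i>0$ and the other has $f_i<0$, and we interpolate linearly.
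For $k=3$, the vector $f(\xi)$ has both signs on $\partial W_S$, and $f_i>0>f_j$ implies $\xi_i>\xi_j$.
Rescale its positive and negative parts to have equal norm.
The result has sum zero and positive inner product with $\xi-b$, where $b$ is the barycentre.
So $f|_{\partial W_S}$ is homotopic to $\xi\mapsto\xi-b$ through vectors with both signs.
The latter map extends over $W_S$, hence so does $f$.
In all three cases, $f$ never uses $1$ and always uses $0$.
Together with the marginals, this forces degree $1$ over the all-zero word and $0$ over the others.

\emph{Step 3: faces with $4\leq k<n$.}
Now $W_S$ is a connected oriented $(k-1)$-manifold whose boundary is mapped to $B$.
Extend $f$ over it with values in $J$.
The degrees differ from $\mu_S$ by a function with zero marginals, that is, by an element of $H_{k-1}(J)=\pi_{k-1}(J)$.
After changing $f$ on a small ball in $W_S$, they equal $\mu_S$.
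We show that $f|_{W_S}$ can be deformed into $B$ with its boundary fixed, which gives \eqref{inv}.

The set $B$ is the union of three open sets, each consisting of the points that use a given pair of categories.
Each is homotopy equivalent to a $(k-2)$-sphere, as one sees by shrinking the third ray.
Any two meet in the set of points using all three categories, which is connected because $k\geq4$.
So $B$ is simply connected.

Let $F_t$ be the closed facet of the constant word $t$, and let $\Sigma_t$ be the $(k-1)$-sphere of points that do not use $t$.
The $F_t$ are disjoint, $B$ is the complement of their union, and $J\setminus F_t$ deformation retracts onto $\Sigma_t$.
By excision,
\[
H_j(J,B)=\bigoplus_tH_j(J,\Sigma_t).
\]
This is zero for $j\leq k-2$.
By the relative Hurewicz theorem, the only obstruction to the deformation is therefore the class of $f|_{W_S}$ in $H_{k-1}(J,B)$.

Its $t$-component is a relative cycle, with one coefficient for each word that contains $t$.
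If such a word contains $t+2$, its coefficient is minus the sum of the two obtained by changing that entry to $t$ and to $t+1$.
So we need only check the words $w$ equal to $t$ on some $U\neq\emptyset$ and to $t+1$ elsewhere.
The coefficient of $w$ is the degree of $f|_{W_S}$ at a point of the open facet $w$ close to $F_t$.
The degree of $f|_{\Delta_S}$ there is $\mu^{t,U}(S)$.
A patch with a different $t$ contributes nothing to it, because its image stays away from $F_t$.
A patch with the same $t$ and a different $U$ contributes nothing either, because its image misses the open facet $w$.
A patch with the same $t$ and $U$ contributes the product of the degrees of $\varphi$ and $G$, which is $\nu(S)$.
By Lemma~\ref{alg} these contributions add up to $\mu^{t,U}(S)$, so the coefficient is zero.

\emph{Step 4: top faces.}
Now $W_S$ is an $(n-1)$-ball whose boundary is mapped to $C_S$.
For $z\in Y^M$, let $r_t(z)$ be the largest length of a coordinate on the ray $t$, or $0$ if there is none.
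For $z\in C_S$, move all coordinates in $S$ along $Y$ towards the far end of the ray with the smallest $r_t(z)$, by half the difference between the two smallest values.
This deforms $C_S$, within itself, into the points that use three categories.
Next shrink the ray $2$ to $0$, and rescale the parts on the rays $0$ and $1$ to norm one.
We arrive in
\[
E=\bigcup_{\emptyset\neq U\subsetneq S}\partial(\Delta_U\times\Delta_{S\setminus U})\subseteq C_S,
\]
where the two factors lie on the rays $0$ and $1$.
These products are the facets of the $(n-1)$-dimensional polytope $\Delta_S-\Delta_S$.
So $E$ is homotopy equivalent to a wedge of $(n-3)$-spheres, given by all but one of their boundaries.
As $n\geq15$, the space $E$ is simply connected, and $\pi_{n-2}(E)$ is generated by the suspended Hopf maps $\eta_U$ into these boundaries, each of order two.

We realise each $\eta_U$ on the boundary of a new patch with $T=S$.
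Exchanging the categories $0$ and $1$ if necessary, assume that $|S\setminus U|\geq4$.
Use the ordering $(0,1,2)$, and let $G$ be the homogeneous extension of a suspended Hopf map, from $\R^{S\setminus U}$ to its subspace of vectors with sum zero.
On the boundary of the patch, adding a small $\beta>0$ to the coordinates of $G$ is a homotopy in $C_S$.
The resulting pair $(\varphi,G+\beta\mathbf1)$ lies in the affine space where the two parts have sums $|U|$ and $\beta|S\setminus U|$.
The nonnegative points of this space form a rescaled copy of $\Delta_U\times\Delta_{S\setminus U}$, and all points outside its interior belong to $C_S$.
Radial projection onto its boundary therefore deforms our map to $\eta_U$.

Write the class of $f|_{\partial W_S}$ as a sum of classes $\eta_U$, and insert one such patch in the interior of $W_S$ for each summand.
Then $f$ extends over the rest of $W_S$ with values in $C_S$.
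\end{proof}

To turn $f$ into a rule we use \emph{averaging}.
Some of the participants start with vectors from a bounded set.
In each round, each of them replaces her vector by the average of the vectors of those among them whom she sees.
The sets they see are nested, so the largest distance between their vectors shrinks by a factor of at most $1-1/m$ per round.
For any $\theta>0$, a fixed number of rounds thus brings the vectors within $\theta$ of each other in the norm $\|\cdot\|_1$.
Each vector is a convex combination of the starting vectors of individuals its owner has heard from.

\begin{lem}\label{rule}
If $n$ is regular, then $\kappa(m,n)\geq3$ for all $m\geq n$.
\end{lem}
\begin{proof}
Take $f$ from Lemma~\ref{map}.
For each patch, choose a continuous $\chi:\Gamma\to[0,1]$ that equals $1$ on its core and has compact support in its interior.
Fix $\delta>0$ so small that changing $v$ by at most $\delta$ does not lead from this support out of the patch.
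The constants $\tau$ and $\theta$ are chosen below, in this order.
The rule has three phases.
\begin{enumerate}
\item The participants average their unit vectors $e_i$, and $i$ obtains $\xi^i\in\Delta_S$.
\item For each patch, every participant $i\notin U$ puts $s_i=1$ if $\xi^i_i\geq a_i$, and $s_i=-1$ otherwise.
These participants average the vectors $s_ie_i$, and $i$ obtains $o^i$.
Members of $U$ put $o^i=0$.
If $\xi^i$ lies in the patch, $i$ adds $\delta\chi(\xi^i)o^i$ to its coordinate $v$, keeping $y$ fixed.
Call her resulting point $\zeta^i$.
It is in $\Delta_S$, because $s_j=1$ for $j\notin T$.
\item Let $z^i=f(\zeta^i)$.
If $z^i_i$ has length greater than $\tau$, then $i$ chooses the category of its ray.
Otherwise she chooses a $t$ that minimises $r_t(z^i)$.
\end{enumerate}
Let $|S|=n$.
For small $\theta$, at most one patch has $\chi(\xi^i)>0$ for some $i$, and it then contains all the $\xi^i$.
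Call it \emph{active}, and let $U$ refer to it, with $U=\emptyset$ if no patch is active.
Fix $i\in S\setminus U$.

If a patch is active, let $v$ and $v'$ be the coordinates of $\xi^i$ and $\zeta^i$.
Since $s_jv_j\geq|v_j|-2\theta$ for $j\in S\setminus U$,
\[
\|v'\|_1\geq\sum_{j\in S\setminus U}s_jv'_j\geq\|v\|_1+\delta\chi(\xi^i)-2n\theta.
\]
The function $\operatorname{dist}(y,\{\varphi\geq0\})+\|v\|_1+\delta\chi$ has a positive minimum on the patch.
If no patch is active, all the functions $\chi$ vanish at $\zeta^i$.
So, for all small $\theta$, the point $\zeta^i$ lies in a fixed compact set that misses the cores.
On this set, the second largest of $r_0(f),r_1(f),r_2(f)$ is at least $5\tau$ for some $0<\tau<1/2$.

Write $z=z^i$, so that $z\in C_S$.
Take $\theta$ so small that every $j\in S\setminus U$ has all coordinates of $z^j$ within $\tau/2$ of those of $z$, and every $j\in U$ has $z^j_j$ within $\tau/2$ of $z_j$.
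The latter is possible because $\varphi$ depends only on $y$.

Consider a category $t$.
If $r_t(z)>2\tau$, the individual attaining it chooses $t$.
Otherwise, $t$ is the unique minimiser in the third phase for every $j\in S\setminus U$.
Moreover, some $j\in S\setminus U$ has $z_j$ on the closed ray $t$.
If no patch is active, this follows from $z\in C_S$.
If one is, then $t$ is not the first category in its ordering, since $\max\varphi\geq1$, and the claim follows from the sign condition on $G$.
This individual chooses $t$ in either case of the third phase.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
The lower bound follows from Lemmas~\ref{dens} and \ref{rule}.
The upper bounds follow from (ii), because almost all even numbers are sums of two primes \citep{mv}.
\end{proof}
\begin{rem}\em
Goldbach's conjecture would give the upper bounds in (iii) for every $n$.
Unconditionally, splitting the categories into nine groups shows that, in an open society, every autonomous rule sometimes leaves at least $\lfloor p/9\rfloor$ of them empty.
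\end{rem}

We now let $m$ be arbitrary.
If exactly $d$ individuals are absent, freezing $d+1$ objects in each category fills $\lfloor m/(d+1)\rfloor$ categories with no communication at all.
For large $d$, communication improves little on this.
\begin{teo}\label{pool}
Let $1\leq n\leq m$ and $d=m-n$.
\begin{enumerate}
\item[(i)] If $d+1$ is a prime power that divides $n$, then $\kappa(m,n)=\lfloor m/(d+1)\rfloor$.
\item[(ii)] For every $\varepsilon>0$ there is a $d_0$ such that, whenever $d\geq d_0$,
\[
\left\lfloor\frac m{d+1}\right\rfloor\leq\kappa(m,n)\leq(1+\varepsilon)\frac m{d+1}+8.
\]
\end{enumerate}
\end{teo}
\begin{proof}
For (i), apply Lemma~\ref{rec} with $q=d+1$ and $r=n/q$.

For (ii) we use two facts about primes.
For large $x$, there is a prime in $[x-x^{2/3},x]$ \citep{ing}.
For each $\eta>0$, every large odd $n$ is a sum of primes $q_1,q_2,q_3$ within $\eta n$ of $4n/7$, $2n/7$ and $n/7$, respectively.\footnote{This is a localised form of Vinogradov's theorem. It follows from \citet[Corollary 1.7]{gt}, applied to the forms $a$, $b$ and $n-a-b$ on a square.}
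Write $D=d+1$ and $g(L)=u(L-D)$, so that $\kappa(m,n)=g(m+1)-1$.
Choose $0<\delta<1/2$ and an integer $K\geq8$ with $(1-\delta/4)^{-1}+9/K<1+\varepsilon/2$, and let $D$ be large.

First let $L\leq(8-\delta)D$, with $n=L-D$ odd.
We claim that $g(L)\leq8$.
If $n\leq D$, this is Theorem~\ref{main}(i).
Otherwise take $q_1,q_2,q_3$ as above, with $(7-\delta)(1/7+3\eta)\leq1$.
Then $q_1\leq q_2+q_3+D$, $q_2\leq q_3+D$ and $q_3\leq D$.
So Lemma~\ref{rec} applies three times with $r=1$, proving the claim.
For even $n$ it follows that $g(L)\leq9$.

Next let $(8-\delta)D<L\leq2KD$.
Put $r+1=\lceil L/((8-2\delta)D)\rceil$, and let $q$ be the largest prime not exceeding $(L-1)/(r+1)$.
Both $L-rq$ and $L-1-rq$ are at least $D$, and at most $(8-2\delta)D+K(1+(8D)^{2/3})\leq(8-\delta)D$.
One of them differs from $D$ by an odd number, so $g(L)\leq8(r+1)+1$.
Thus, for all $D\leq L\leq2KD$,
\begin{equation}\label{mid}
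g(L)\leq\frac{L}{(1-\delta/4)D}+9.
\end{equation}

Finally, let $\psi(L)=L-5L^{2/3}$.
We show by induction that $g(L)\leq(1+\varepsilon/2)\psi(L)/D$ for $L\geq KD$.
Up to $2KD$ this follows from \eqref{mid}.
Beyond that, let $q$ be the largest prime not exceeding $L/2$.
Then $g(L)\leq2g(L-q)$, while $2\psi(L-q)\leq L-8(L/2)^{2/3}\leq\psi(L)$.
In all cases $\kappa(m,n)\leq(1+\varepsilon/2)(m+1)/D+8$, which gives (ii).
\end{proof}

We turn to the axioms that involve opinions.
In \citet{fio}, Unanimity conflicts with the existence of two experts.
Under Autonomy the conflict arises even if nobody is decisive.
\begin{teo}\label{una}
For $m\geq p\geq2$, no autonomous rule is both unanimous and $0$-surjective.
\end{teo}
\begin{proof}
Suppose that there is such a rule.
Let $P=\{t_1,\ldots,t_p\}$, and arrange $T=\{1,\ldots,m-p+2\}$ in a cycle.
Everybody puts the $p-2$ objects outside $T$ into $t_3,\ldots,t_p$, in order.
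Each $i\in T$ puts the object of her successor into $t_2$, and the other objects of $T$ into $t_1$.
Individuals outside $T$ have the opinion $c_1$.

A nonempty $S\subsetneq T$ has a member $i$ whose predecessor is not in $S$.
Every outcome for $S$ puts $x_i$ into $t_1$, by Unanimity, since all other individuals might come late with the opinion $c_i$.
Every outcome for $T$ uses both $t_1$ and $t_2$, since the objects of latecomers would go into $t_3,\ldots,t_p$.
By Lemma~\ref{weight} and inclusion--exclusion,
\[
0=\mu_T(t_1,\ldots,t_1)=\sum_{S\subseteq T}(-1)^{|S|}\sum_{w\in(P\setminus\{t_1\})^S}\mu_S(w)=1,
\]
a contradiction.
\end{proof}

Expertise is attainable, and its cost is exactly one object per expert.
\begin{teo}\label{exp}
A $d$-surjective and $h$-expert autonomous rule exists if, and only if, $m\geq p(d+1)+h$.
\end{teo}
\begin{proof}
Given such a rule, fix $t_1\in P$ and opinions with $c_i(x_i)=t_1$ for all $i$, and take $\mu$ from Lemma~\ref{weight}.
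We claim that every word in the support of $\mu_M$ uses each category $t$ at least $d+1$ times.
Take a word $w$ in the support that uses $t$ as rarely as possible, and let $S=\{i\mid w_i\neq t\}$.
Every other extension of $w|_S$ uses $t$ less often, so $\mu_S(w|_S)=\mu_M(w)\neq0$.
Thus $w|_S$ is an outcome that avoids $t$, and so $|S|<m-d$, as claimed.

Let $b(w)$ be the number of entries other than $t_1$.
On the support, it lies between $(p-1)(d+1)$ and $m-d-1$.
By $h$-Expertise, $\sum_w\mu_M(w)\binom{b(w)}j=0$ for $1\leq j\leq h$.
Hence $\sum_w\mu_M(w)Q(b(w))=Q(0)$ for every polynomial $Q$ of degree at most $h$.
If $b$ took at most $h$ values on the support, the polynomial with exactly these roots would violate this identity.
So $m-p(d+1)+1\geq h+1$.

Conversely, create $k=p(d+1)$ posts, $d+1$ for each category.
Each individual will hold at most one post, and will then choose its category.
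It suffices to fill all posts when $S=M$, because absent individuals can be imagined to come late.
If $h=0$, assign the posts in advance.
Let $h\geq1$, $\eta=1/(4h)$ and $\gamma=1/(8m^2)$.

Every participant $i$ starts as \emph{active}, with the vector $z^i=0$ in $\R^M$.
In each of $4h^2+2h$ stages, the active individuals average their unit vectors, and each adds $\eta$ times her result to $z^i$.
If now $z^i_i\geq1$, then $i$ becomes an \emph{expert}: she ceases to be active and chooses $c_i(x_i)$.
We average so precisely that the vectors of any two individuals active in a stage are within $\gamma$ at its start and at its end.

The final vector of a non-expert has sum $h+1/2$, and is supported on those she has heard from.
Its $j$th coordinate is less than $1+\gamma+\eta$, as one sees from the last stage in which $j$ was active, and is at least $1-\gamma$ if $j$ is an expert.
Since $h(1+\gamma+\eta)<h+1/2$, she has heard from more than $h$ individuals.
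So the rule is $h$-expert.

A non-expert $i$ lays consecutive closed intervals $I^i_1,\ldots,I^i_m$ on the line, starting at $0$, with lengths $\max(0,1-z^i_j)$.
She takes post $s$ if $y_s=(s-1)(1+\frac1{2k})$ is within $(m+1)\gamma$ of $I^i_i$.
This happens for at most one $s$, because $2(m+1)\gamma<1/(2k)$.
If she takes no post, she chooses any fixed category.

Let $S=M$.
There is a non-expert $i$, since otherwise the last expert would have a vector with sum at least $m(1-\gamma)>h+1/2$.
Her intervals have total length at least $m-h-1/2\geq k-1/2$, so they cover every $y_s$.
Those indexed by experts have total length at most $m\gamma$.
Hence $y_s$ is within $m\gamma$ of $I^i_j$ for some non-expert $j$.
The endpoints of $I^j_j$ and $I^i_j$ differ by at most $\gamma$, so $j$ takes post $s$.
\end{proof}
\begin{rem}\em
For $d=0$ and $h=2$ the condition reads $m\geq p+2$.
This is the threshold that \citet{fio} finds for independent rules with two designated experts, but here the right is open to every individual.
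For $h=0$, the theorem says that communication adds nothing to freezing when only an upper bound on the number of absences is known.
\end{rem}

\section{Final Remarks}\label{remarks}
We have asked how many categories can be kept nonempty by experts who may talk to each other but cannot wait.
When only a bound on absences is known, the answer is given by freezing objects, and communication serves to hand out expert rights.
When the number of participants in an open society is known exactly, communication raises the answer from one category to at least three for almost all $n$, and never to more than eight.
Table~\ref{summary} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
Requirement & Case & Largest $p$\\ \hline
Surjective at $n$, & every $n$ & at most $8$\\
$m\geq2n-1$ (Thm.~\ref{main}) & almost all $n$ & $3$ or $4$\\
 & almost all even $n$ & $3$\\ \hline
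Surjective at $n$, & $d+1$ a prime power dividing $n$ & $\lfloor m/(d+1)\rfloor$\\
$d=m-n$ (Thm.~\ref{pool}) & $d\geq d_0(\varepsilon)$ & at most $(1+\varepsilon)\frac{m}{d+1}+8$\\ \hline
$d$-surjective & unanimous & no $p\geq2$\\
(Thms.~\ref{una} and \ref{exp}) & $h$-expert & $\lfloor(m-h)/(d+1)\rfloor$, if $\geq2$
\end{tabular}
\caption{What autonomous rules can guarantee.}
\label{summary}
\end{table}

Several questions remain open.
We do not know whether an open society can ever fill four categories.
By Theorem~\ref{main}, this would need an $n$ that is not a sum of two prime powers.
We have not determined exactly which $n$ allow three categories, and our construction gives no useful bound on the number of rounds.
Finally, all our results concern deterministic rules.

\begin{thebibliography}{99}
\bibitem[Albouy et al.(2026)]{alb} Albouy, T., Fern\'andez Anta, A., Georgiou, C., Nicolaou, N., and Wang, J. (2026). On the decidability of distributed tasks with output sets under asynchrony and any number of crashes. arXiv:2604.06920.
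\bibitem[Attiya and Paz(2016)]{ap} Attiya, H. and Paz, A. (2016). Counting-based impossibility proofs for set agreement and renaming. \emph{Journal of Parallel and Distributed Computing}, 87:1--12.
\bibitem[Borowsky and Gafni(1997)]{bg} Borowsky, E. and Gafni, E. (1997). A simple algorithmically reasoned characterization of wait-free computations. In \emph{Proceedings of PODC}, 189--198.
\bibitem[Casta\~neda et al.(2016)]{cirr} Casta\~neda, A., Imbs, D., Rajsbaum, S., and Raynal, M. (2016). Generalized symmetry breaking tasks and nondeterminism in concurrent objects. \emph{SIAM Journal on Computing}, 45(2):379--414.
\bibitem[Casta\~neda and Rajsbaum(2010)]{cr10} Casta\~neda, A. and Rajsbaum, S. (2010). New combinatorial topology bounds for renaming: the lower bound. \emph{Distributed Computing}, 22:287--301.
\bibitem[Casta\~neda and Rajsbaum(2012)]{cr12} Casta\~neda, A. and Rajsbaum, S. (2012). New combinatorial topology bounds for renaming: the upper bound. \emph{Journal of the ACM}, 59(1), Article 3.
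\bibitem[Dolev et al.(1986)]{dolev} Dolev, D., Lynch, N., Pinter, S., Stark, E., and Weihl, W. (1986). Reaching approximate agreement in the presence of faults. \emph{Journal of the ACM}, 33(3):499--516.
\bibitem[Filmus(2026)]{fil} Filmus, Y. (2026). Classification aggregation: a quantitative impossibility theorem. arXiv:2605.17136.
\bibitem[Fioravanti(2024)]{fio} Fioravanti, F. (2024). Expert classification aggregation. arXiv:2409.11033.
\bibitem[Green and Tao(2010)]{gt} Green, B. and Tao, T. (2010). Linear equations in primes. \emph{Annals of Mathematics}, 171(3):1753--1850.
\bibitem[Hatcher(2002)]{hat} Hatcher, A. (2002). \emph{Algebraic Topology}. Cambridge University Press.
\bibitem[Helfgott(2015)]{helf} Helfgott, H. A. (2015). The ternary Goldbach problem. arXiv:1501.05438.
\bibitem[Herlihy and Shavit(1999)]{hs} Herlihy, M. and Shavit, N. (1999). The topological structure of asynchronous computability. \emph{Journal of the ACM}, 46(6):858--923.
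\bibitem[Imbs et al.(2011)]{irr} Imbs, D., Rajsbaum, S., and Raynal, M. (2011). The universe of symmetry breaking tasks. In \emph{Proceedings of SIROCCO}, 66--77.
\bibitem[Ingham(1937)]{ing} Ingham, A. E. (1937). On the difference between consecutive primes. \emph{Quarterly Journal of Mathematics}, 8:255--266.
\bibitem[Kozlov(2015)]{koz} Kozlov, D. N. (2015). Structure theory of flip graphs with applications to weak symmetry breaking. arXiv:1511.00457.
\bibitem[Maniquet and Mongin(2016)]{mm} Maniquet, F. and Mongin, P. (2016). A theorem on aggregating classifications. \emph{Mathematical Social Sciences}, 79:6--10.
\bibitem[Montgomery and Vaughan(1975)]{mv} Montgomery, H. L. and Vaughan, R. C. (1975). The exceptional set in Goldbach's problem. \emph{Acta Arithmetica}, 27:353--370.
\bibitem[Sen(1970)]{sen} Sen, A. (1970). The impossibility of a Paretian liberal. \emph{Journal of Political Economy}, 78(1):152--157.
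\bibitem[arXiv:2612.25460(2026)]{gen} \emph{Wait-free solvability of general tasks and a new proof of the renaming dichotomy} (2026). arXiv:2612.25460.
\bibitem[Wood et al.(2024)]{wmp} Wood, K., Mendes, H., and Pulaj, J. (2024). Distributed agreement in the Arrovian framework. arXiv:2409.04685.
\end{thebibliography}
\end{document}
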